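# A short proof of the limit theorem for outcome regression-based estimators of conditional average treatment effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhou and Zhu (2020) gave, in four cases, the asymptotically linear representation and limit law of a two-step kernel estimator of conditional average treatment effect under dimension reduction. We give a simpler proof that covers the four cases and the fully nonparametric estimator together. It rests on one ratio identity and one projection, and uses no uniform convergence rates. As a by-product, a side condition on the kernel order is removed. The printed theorem leaves some regularity conditions unstated, and we show that it can fail for higher-order kernels because of a boundary bias. We state the conditions and prove that the printed conclusion holds exactly when this bias is negligible, as it always is for second-order kernels.

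**Keywords:** Asymptotic linearity; Boundary bias; Conditional average treatment effect; Sufficient dimension reduction.

## 1 Introduction

The effect of a treatment often differs between subpopulations. Let $(Y_{(1)},Y_{(0)})$ be the potential outcomes of a binary treatment, $X\in\mathbb R^p$ the covariates, and $X_1\in\mathbb R^k$ a subvector of $X$, $1\le k<p$. The conditional average treatment effect (CATE) is
$$\tau(x_1)=E(Y_{(1)}-Y_{(0)}\mid X_1=x_1).$$

Abrevaya, Hsu and Lieli (2015) estimated it by inverse probability weighting. Li, Zhou and Zhu (2020; LZZ hereafter) instead fit the two outcome regressions and smooth their difference against $X_1$. Their main result, Theorem 4, concerns regressions that depend on estimated indices $\beta_t^\top X$ (SRCATE). It says that fitting arm $t$ adds a term to the linear representation only when $\beta_t^\top X$ contains all of $X_1$. Their Theorems 1 and 3 treat known (ORCATE) and fully nonparametric (NRCATE) regressions.

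Their proof first uses uniform rates to show that the smoothing matrix is nearly symmetric. It continues with a five-term decomposition for NRCATE, further decompositions for SRCATE, and a lemma with four cases. For the effect of estimating $\beta_t$ it refers to an argument of Luo, Zhu and Ghosh (2017). We ask three questions.

- Q1. Can one direct argument replace these steps?
- Q2. Why does the extra term vanish once a single coordinate of $X_1$ is missing from the index?
- Q3. Which conditions does the conclusion need?

The answers are as follows.

- A1. Yes. We centre each fitted value at the *population smoother* instead of the regression function. The linear term is then a double sum with only one nonzero projection, and the bias is a separate sum of independent terms. A first-moment bound disposes of the remainder, including the effect of estimating $\beta_t$.
- A2. One application of the Cauchy–Schwarz inequality shows that the variance of the projection gains a factor equal to the second-step bandwidth. The number $q$ of missing coordinates plays no role, and LZZ's condition $s_4(2-k/q)+k>0$ can be dropped.
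- A3. LZZ's bandwidth conditions suffice for all the stochastic terms. There is also a deterministic boundary term, which their proof treats as negligible. It need not be, so the theorem cannot be proved literally as printed. We prove it with this term included.

Linearising a kernel ratio and projecting the resulting double sum is classical; see Hoeffding (1948), Powell, Stock and Stoker (1989), Cheng (1994) and Newey (1994). Lin and Han (2022) and Han and Ding (2026) explain how imputation produces inverse propensity weights for the unconditional effect. Xie and Shao (2018) showed that a root-$n$ consistent index is harmless in a related two-step estimator when the index density is bounded below. Forzani, Rodriguez and Sued (2023) showed this at a fixed point for twice differentiable radial kernels. Boundary bias in averages of kernel fits is a known difficulty; see, e.g., Graham, Imbens and Ridder (2009).

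Section 2 states the results, Section 3 concludes, and the proofs are collected in the Appendix. All references to LZZ are to the arXiv version.

## 2 The estimators and their asymptotic properties

We observe independent copies $W_i=(X_i,Y_i,D_i)$, $i=1,\dots,n$, of $W=(X,Y,D)$, where $D\in\{0,1\}$ and $Y=Y_{(D)}$. Throughout, $|\cdot|$ is the maximum norm, and $c,C$ are positive constants that may change from line to line.

We write $(K,h)$ for LZZ's $(K_1,h_1)$ and $(L,b,s)$ for their $(K_4,h_4,s_4)$. A kernel of order $s$ integrates to one, has vanishing moments of degrees $1,\dots,s-1$, and has finite absolute moments of degree $s$. Smoothness on a support means smoothness in its interior, with bounded derivatives. LZZ's basic conditions, with their labels, are:

- (C1) $(Y_{(0)},Y_{(1)})$ is independent of $D$ given $X$, and $c<P(D=1\mid X)<1-c$.
- (C2) The support $\mathcal X$ of $X$ is a compact box, on which the density is bounded away from zero.
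- (C3) $K$ is a symmetric continuous kernel of order $s_1$. (LZZ also require differentiability.)
- (C4) On its support, the density $f$ of $X_1$ is bounded away from zero and infinity and is of class $C^{s_1}$, $s_1\ge2$.

### 2.1 SRCATE

For $t=0,1$, let $\beta_t$ be a $p\times r(t)$ matrix with orthonormal columns. Put $Z^t=\beta_t^\top X$ and suppose that $E(Y_{(t)}\mid X)=m_t(Z^t)$. Let $\mathcal Z_t$ and $f_t$ be the support and density of $Z^t$, and let $\pi_t(z)=P(D=t\mid Z^t=z)$.

With $K_h(X)=K\{(X_1-x_1)/h\}$ and $K_i=K_h(X_i)$, the estimator is
$$
\widehat\tau(x_1)=\frac{\sum_iK_i(\widehat m_{1i}-\widehat m_{0i})}{\sum_iK_i},\qquad
\widehat m_{ti}=\frac{\sum_j1(D_j=t)\,L\{\widehat\beta_t^\top(X_j-X_i)/b\}\,Y_j}{\sum_j1(D_j=t)\,L\{\widehat\beta_t^\top(X_j-X_i)/b\}}.
$$
In arm $t$ the kernel $L$ has $r(t)$ arguments. A ratio with zero denominator is set to zero. LZZ's remaining conditions, with $\bar r=\max\{r(0),r(1)\}$, are:

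- (A1) $h\to0$, $nh^k\to\infty$ and $nh^{2s_1+k}\to0$.
- (A5) $L$ is a symmetric $C^1$ kernel of order $s\ge\bar r$ that vanishes for $|u|>1$, and $f_t$ is $C^s$ on $\mathcal Z_t$. By symmetry, $s\ge2$.
- (A6) $b\to0$ and $\log n/(nb^{\bar r+s})\to0$.
- (A7) $b^{2s}h^{-2s-k}\to0$ and $nh^kb^{2s}\to0$.
- (A8) $\widehat\beta_t-\beta_t=O_p(n^{-1/2})$ for $t=0,1$.

Set $\delta_t=1$ if every coordinate of $X_1$ is a linear combination of those of $Z^t$, and $\delta_t=0$ otherwise. Define
$$
\Psi(W)=m_1(Z^1)-m_0(Z^0)+\delta_1\frac{D\{Y-m_1(Z^1)\}}{\pi_1(Z^1)}-\delta_0\frac{(1-D)\{Y-m_0(Z^0)\}}{\pi_0(Z^0)}
$$
and $\sigma^2(u)=\operatorname{var}\{\Psi(W)\mid X_1=u\}$. The values $(\delta_1,\delta_0)=(0,0),(1,0),(0,1),(1,1)$ give LZZ's cases (1)–(4), and $\sigma^2$ is then their $\sigma^2_{S,1},\dots,\sigma^2_{S,4}$.

The window probability and the population versions of the first step are
$$
\mu_t(z)=P(|Z^t-z|\le2b),\qquad g_t(z)=E\big[1(D=t)L\{(Z^t-z)/b\}\big],
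$$
$$
\bar m_t(z)=E\big[1(D=t)L\{(Z^t-z)/b\}Y\big]/g_t(z).
$$
Let $\mathcal Z_{t,n}=\{\beta_t^\top x:x\in\mathcal X,\ K_h(x)\ne0\}$. The following regularity conditions are not printed in LZZ's theorem; Remark 1 compares them with what its proof uses.

- (R1) The point $x_1$ is interior to the support of $X_1$. The density of $X$ is bounded, and so is $E(|Y_{(t)}|^{2+\gamma}\mid X)$ for some $\gamma>0$. Also $|K(u)|\le C(1+|u|)^{-k-1}$.
- (R2) $m_t$ and $\pi_t$ are $C^s$ on $\mathcal Z_t$, $\tau$ is $C^{s_1}$ near $x_1$, and $\sigma^2$ is continuous at $x_1$.
- (R3) In each arm, either (a) $L\ge0$ and $L(0)>0$; or (b) $g_t\ge c\mu_t$ on $\mathcal Z_{t,n}$ for large $n$, and $n\inf_{\mathcal Z_{t,n}}\mu_t/\log n\to\infty$.

Finally, let $\mathcal E_t$ be the set of points of $\mathcal Z_t$ within distance $b$ of its boundary. The boundary term is $B_n=B_{1,n}-B_{0,n}$, where
$$
B_{t,n}=\frac{E\big[K_h(X)\{\bar m_t(Z^t)-m_t(Z^t)\}1(Z^t\in\mathcal E_t)\big]}{h^kf(x_1)}.
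$$

**Theorem 1.** *Under (C1)–(C4), (A1), (A5)–(A8) and (R1)–(R3),*
$$
\begin{aligned}
\sqrt{nh^k}\{\widehat\tau(x_1)-\tau(x_1)-B_n\}
&=\frac1{\sqrt{nh^k}\,f(x_1)}\sum_{i=1}^n\{\Psi(W_i)-\tau(x_1)\}K_i+o_p(1)\\
&\xrightarrow{d}N\left(0,\frac{\|K\|_2^2\,\sigma^2(x_1)}{f(x_1)}\right),
\end{aligned}
$$
*and $B_n=O(b^2)$. Hence, in each of the four cases, the conclusion of LZZ's Theorem 4 holds if and only if $\sqrt{nh^k}B_n\to0$. By (A7), it holds whenever $s=2$, and more generally whenever $B_n=O(b^s)$.*

**Remark 1.** Conditions (R1) and (R2) are the routine conditions behind Taylor expansion and Lyapunov's theorem, both of which LZZ apply. The tail bound allows compactly supported and Gaussian-based kernels $K$.

In their Lemma 1 and their bound for $I_{n,7}$, both reused for Theorem 4, LZZ take the first step to behave everywhere as it does at interior points. In population terms this means
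$$
\inf\pi_tf_t>0,\qquad\sup|b^{-r(t)}g_t-\pi_tf_t|\to0,\qquad\sup|\bar m_t-m_t|=O(b^s).
$$
These imply (R3)(b) and $B_n=O(b^s)$. Under the premises of their proof, Theorem 1 therefore gives their full conclusion for every kernel order. Under (R3)(a), none of these three premises is needed. This matters because an index that mixes several coordinates typically has a density that vanishes at the edge of its support.

**Remark 2.** Suppose $K$ has compact support and $\beta_t^\top x$ is interior to $\mathcal Z_t$ for all $x\in\mathcal X$ with first block $x_1$. An example is a single index with a nonzero coefficient on $X_1$. For large $n$, $\mathcal Z_{t,n}$ then lies in a fixed compact subset of the interior. So (R3)(b) holds and $B_{t,n}=0$, whatever the order of $L$.

### 2.2 NRCATE and ORCATE

The proof never uses $r(t)<p$. Taking $\widehat\beta_t=\beta_t=I_p$ gives the corresponding form of LZZ's Theorem 3.

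**Corollary 1.** *Under the conditions of Theorem 1 with $Z^1=Z^0=X$, its conclusions hold for NRCATE with $\delta_1=\delta_0=1$ and $\pi_t(X)=P(D=t\mid X)$.*

For ORCATE only Step 3 of the proof is needed, with $\Psi=m_1-m_0$ and $B_n=0$.

### 2.3 Further study of the boundary term

Let $X=(X_1,X_2)$ be uniform on $[0,1]^2$, let $x_1=1/2$, and let $D$ be an independent fair coin. Let $Y_{(1)}$ and $Y_{(0)}$ equal $X_2^2$ and $X_2$ plus independent standard normal errors. Take $\widehat\beta_t=\beta_t=(0,1)^\top$, a smooth, symmetric, compactly supported $K$ of order four, and
$$
L(u)=\tfrac{105}{64}(1-3u^2)(1-u^2)^2\,1(|u|\le1),\qquad h=n^{-1/8},\qquad b=n^{-1/6}.
$$

**Proposition 1.** *This model satisfies the conditions of Theorem 1 and those of LZZ's Theorem 4(1), yet $\sqrt{nh}\{\widehat\tau(x_1)-\tau(x_1)\}\to-\infty$ in probability.*

Here the smoothness in (A5) is read on the support, as it must be in (C4). If $f_t$ had to be smooth on the whole space, $\delta_t=1$ would contradict (C4), and LZZ's cases (2)–(4) would be empty.

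## 3 Conclusion

The four limit laws of SRCATE, and that of NRCATE, come from a single projection. It is asymptotically an inverse propensity weighted residual when the index determines $X_1$, and is negligible otherwise. The boundary term cannot in general be omitted for higher-order kernels. For kernels that change sign, (R3)(b) keeps the first-step denominators away from zero; we do not claim that it is the weakest such condition.

## 4 Appendix

Fix an arm $t$, drop it from the notation, and put $A=1(D=t)$. We keep the subscript on the index density $f_t$. If $r=0$, the fit is the arm mean and its error $O_p(n^{-1/2})$ is negligible, so let $r\ge1$. We take $n$ large throughout. Since $s\ge\max(r,2)$, (A6) and (A7) give
$$
nb^{2r}\ge1,\qquad nb^{r+2}\ge1,\qquad b/h\to0.\tag{A.1}
$$
Write points of $\mathcal X$ as $x=(u,v)$ with $u\in\mathbb R^k$, and put $\rho(x)=(1+|u-x_1|/h)^{-k-1}$. Then $|K_h|\le C\rho$ and $E\rho(X)\le Ch^k$. A term with a factor $K_h=0$ is taken to be zero.

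We use the textbook maximal inequality for Lipschitz families (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Let $\theta$ range over a ball of radius $\Delta$ in $\mathbb R^d$. If $\phi_\theta$ vanishes at the centre and $|\phi_\theta(w)-\phi_{\theta'}(w)|\le\Lambda(w)|\theta-\theta'|$, then
$$
E\sup_\theta\Big|\sum_{j=1}^n\{\phi_\theta(W_j)-E\phi_\theta(W)\}\Big|\le C_d\,\Delta\,\{nE\Lambda^2(W)\}^{1/2}.\tag{A.2}
$$

The first lemma replaces a lower bound on the index density.

**Lemma 1.** *We have $E\{\rho(X)/\mu(Z)\}\le Ch^kb^{-r}$, and $g\ge c\mu$ on $\mathcal Z_n$.*

*Proof.* Cover $\mathcal Z$ by $O(b^{-r})$ disjoint cubes of side $b$. On each cube $Q$ we have $\mu\ge P(Z\in Q)$, so $E\{1/\mu(Z)\}\le Cb^{-r}$. This covering bound is standard (Györfi et al., 2002, Chapter 5).

The probability $\mu(z)$ is comparable to the volume of $S(z)=\{x\in\mathcal X:|\beta^\top x-z|\le2b\}$. For $x,y\in\mathcal X$, convexity gives $\{S(\beta^\top x)+y\}/2\subset S(\beta^\top(x+y)/2)$. Hence
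$$\mu(\beta^\top(x+y)/2)\ge c\,\mu(\beta^\top x).$$
Choose $a>0$ so that the ball of radius $3a$ about $x_1$ lies in the support of $X_1$. For $u,u'$ within $a$ of $x_1$, apply this inequality to $x=(u',v)$ and $y=(2u-u',v)$. Taking reciprocals and integrating over $(u',v)$ gives
$$E\{1/\mu(Z)\mid X_1=u\}\le CE\{1/\mu(Z)\}\le Cb^{-r}.$$
Since $E\rho\le Ch^k$, and $\rho\le Ch^k$ where $|u-x_1|>a$, the first claim follows.

The second claim needs proof only under (R3)(a). Choose $\alpha\in(0,1)$ with $L\ge c$ on the ball of radius $2\alpha$, and let $z=\beta^\top x$. The set $(1-\alpha)x+\alpha S(z)\subset\mathcal X$ has volume $\alpha^p\operatorname{vol}S(z)$, and its points have index within $2\alpha b$ of $z$. With (C1), this gives $g(z)\ge c\mu(z)$. ∎

For $z\in\mathcal Z_n$ define
$$\xi(z,W)=A\,L\{(Z-z)/b\}\{Y-\bar m(z)\}/g(z),$$
and put $\xi=0$ for other $z$. By (C1), $E(Y\mid X,A=1)=m(Z)$, and $m$ is Lipschitz on the convex set $\mathcal Z$. Thus on $\mathcal Z_n$,
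$$
|\bar m(z)-m(z)|\le Cb,\qquad E\xi(z,W)=0,\qquad E\xi^2(z,W)\le C/\mu(z).\tag{A.3}
$$

**Lemma 2.** *Let $R_i=\widehat m_i-\bar m(Z_i)-n^{-1}\sum_{j\ne i}\xi(Z_i,W_j)$. Then $\sum_i|K_iR_i|=O_p(\sqrt n\,h^k)=o_p(\sqrt{nh^k})$.*

*Proof.* By (A8), after altering $\widehat\beta$ on an event of arbitrarily small probability, we may assume that it lies in $\Theta=\{\theta:|\theta-\beta|\le M/\sqrt n\}$ for a fixed $M$. Condition on $X_i$, with $K_i\ne0$, and write $E_i$ and $P_i$ for conditional expectation and probability. Put
$$
z=Z_i,\qquad\lambda=n\mu(z),\qquad\varepsilon=1/(\sqrt n\,b),
$$
$$
I_j=1(|Z_j-z|\le2b),\qquad\ell_j(\theta)=A_jL\{\theta^\top(X_j-X_i)/b\}.
$$
By (A.1), $\varepsilon\to0$. As $\mathcal X$ is bounded, for $\theta,\theta'\in\Theta$ we have
$$
|\ell_j(\theta)|\le CI_j,\qquad|\ell_j(\theta)-\ell_j(\theta')|\le CI_j|\theta-\theta'|/b.\tag{A.4}
$$
Define
$$
G(\theta)=\sum_j\ell_j(\theta),\quad\widehat N=\sum_j\ell_j(\widehat\beta)\{Y_j-\bar m(z)\},\quad N=\sum_{j\ne i}\ell_j(\beta)\{Y_j-\bar m(z)\}.
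$$

For $j\ne i$, let $\phi_\theta(W_j)=\{\ell_j(\theta)-\ell_j(\beta)\}\{Y_j-\bar m(z)\}$. Its mean is at most $C\varepsilon b\mu(z)$ in absolute value, because $|m(Z_j)-\bar m(z)|\le Cb$ when $I_j=1$. Apply (A.2) with $\Lambda=CI_j|Y_j-\bar m(z)|/b$, and add the means and the term $j=i$. This gives
$$
E_i|\widehat N-N|\le C(\varepsilon\sqrt\lambda+\lambda/\sqrt n+1).\tag{A.5}
$$

Let $\mathcal G_i$ be the event that $\sum_jI_j\le2\lambda$ and $G(\beta)\ge ng(z)/2$. Since $I_i=1$, it is empty unless $\lambda\ge1/2$. On $\mathcal G_i$, (A.4) gives $|G(\widehat\beta)-G(\beta)|\le C\varepsilon\lambda$. Therefore $G(\widehat\beta)\ge c\lambda$, and
$$
R_i=\frac{\widehat N}{G(\widehat\beta)}-\frac N{ng(z)}
=\frac{\widehat N-N}{G(\widehat\beta)}+\frac{N\{ng(z)-G(\widehat\beta)\}}{ng(z)\,G(\widehat\beta)}.
$$
For $\lambda\ge1/2$, independence shows that $E_iN^2$ and $E_i\{G(\beta)-ng(z)\}^2$ are at most $C\lambda$. By (A.5) and the Cauchy–Schwarz inequality,
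$$
E_i\big(|R_i|1_{\mathcal G_i}\big)\le C\Big(\frac1\lambda+\frac\varepsilon{\sqrt\lambda}+\frac1{\sqrt n}\Big)\le\frac{Cb^r}{\sqrt n\,\mu(z)}.\tag{A.6}
$$
The last step uses (A.1) and $\mu\le Cb^r$.

The two sums defining $\mathcal G_i$ have independent bounded terms, and those with $j\ne i$ have total variance at most $C\lambda$. Bernstein's inequality gives $P_i(\mathcal G_i^c)\le C\exp(-c\lambda)$; for bounded $\lambda$ this is trivial. There are two cases.

- Under (R3)(b), a union bound shows that, with probability tending to one, $\mathcal G_i$ holds for every $i$ with $K_i\ne0$.
- Under (R3)(a), $\widehat m_i$ is zero or a convex combination of the $Y_j$ with $I_j=1$. Thus $\widehat m_i^2\le\sum_jI_jY_j^2$ and $E_iR_i^2\le C(1+\lambda+1/\lambda)$. By Cauchy–Schwarz, $E_i(|R_i|1_{\mathcal G_i^c})\le C/\lambda$, so (A.6) holds without the indicator.

In either case, multiply (A.6) by $|K_i|$, take expectations and sum over $i$. Lemma 1 bounds the result by $C\sqrt n\,h^k$, and Markov's inequality finishes the proof. ∎

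The projection of the linear term is $\eta(w)=E\{K_h(X)\xi(Z,w)\}$. By (A.3), $E\eta(W)=0$. The next lemma is the only place where the relation between $X_1$ and the index matters.

**Lemma 3.** *We have $E\big[\eta(W)-\delta K_h(X)A\{Y-m(Z)\}/\pi(Z)\big]^2=o(h^k)$.*

*Proof.* Let $\delta=0$. Some coordinate $U$ of $X_1$ is not a linear combination of $Z$. Then $(Z,U)$ is a full-rank linear image of $X$, and so has a bounded density. Hence $E\{\rho(X)1(|Z-z|\le b)\}\le Chb^r$ for every $z$. Since $\xi(Z,w)$ vanishes unless $Z$ is within $b$ of the index of $w$, Cauchy–Schwarz gives
$$\eta^2(w)\le Chb^r\,E\{\rho(X)\xi^2(Z,w)\}.$$
By (A.3) and Lemma 1,
$$E\eta^2(W)\le Chb^rE\{\rho(X)/\mu(Z)\}\le Ch^{k+1}.$$

Let $\delta=1$, so that $X_1=\Gamma Z$ for a matrix $\Gamma$. For $x\in\mathcal X$ and $z=\beta^\top x$, put
$$\omega(x)=E\big[K_h(X)L\{(z-Z)/b\}/g(Z)\big].$$
Where the integrand is nonzero, $|Z-z|\le b\le h$. There $|K_h(X)|\le C\rho(x)$ and $|\bar m(Z)-m(z)|\le Cb$. Moreover, the ball of radius $2b$ about $Z$ contains the ball of radius $b$ about $z$, so $g(Z)$ is at least $c$ times the probability of the latter ball. The integrand therefore has absolute mean at most $C\rho(x)$, and
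$$
|\omega|\le C\rho,\qquad\big|\eta(W)-A\{Y-m(Z)\}\omega(X)\big|\le Cb\rho(X).
$$
Since conditional second moments of $Y$ are bounded, it remains to show that
$$E\{\omega(X)-K_h(X)/\pi(Z)\}^2=o(h^k).$$

Substitute $x=(x_1+hu,v)$, which produces the factor $h^k$. For almost every $v$, the point $(x_1,v)$ is interior to $\mathcal X$. Then $z_0=\beta^\top(x_1,v)$ is interior to $\mathcal Z$, $f_t(z_0)>0$, and $b^{-r}g\to\pi f_t$ uniformly near $z_0$. For fixed $(u,v)$, since $z\to z_0$ and $b/h\to0$,
$$
\omega(x)=\int K\Big(u-\frac bh\Gamma e\Big)L(e)\,\frac{b^rf_t(z-be)}{g(z-be)}\,de\longrightarrow\frac{K(u)}{\pi(z_0)}.
$$
The function $K_h(x)/\pi(z)$ has the same limit. Both are bounded by $C(1+|u|)^{-k-1}$, so dominated convergence applies. ∎

**Proof of Theorem 1.**

*Step 1: projection.* For $i\ne j$, let $T_{ij}=K_i\xi(Z_i,W_j)-\eta(W_j)$. It has mean zero given $W_i$, and also given $W_j$. Terms with different unordered pairs $\{i,j\}$ are thus uncorrelated. By (A.3) and Lemma 1,
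$$
E\Big(\frac1n\sum_{i\ne j}T_{ij}\Big)^2\le2ET_{12}^2\le CE\{\rho(X)/\mu(Z)\}\le Ch^kb^{-r}=o(nh^k).
$$
Together with Lemma 2, this gives
$$\sum_iK_i\{\widehat m_i-\bar m(Z_i)\}=(1-1/n)\sum_j\eta(W_j)+o_p(\sqrt{nh^k}).$$
Both variables compared in Lemma 3 have mean zero and variance $O(h^k)$. Chebyshev's inequality then yields
$$
\sum_iK_i\{\widehat m_i-\bar m(Z_i)\}=\delta\sum_iK_i\frac{A_i\{Y_i-m(Z_i)\}}{\pi(Z_i)}+o_p(\sqrt{nh^k}).\tag{A.7}
$$

*Step 2: bias.* By (A.3), $\sum_iK_i\{\bar m(Z_i)-m(Z_i)\}$ has variance $O(nh^kb^2)$. For $z\in\mathcal Z_n\setminus\mathcal E$, Taylor's formula and the order of $L$ give
$$
g(z)\{\bar m(z)-m(z)\}=b^r\!\int L(e)\{m(z+be)-m(z)\}(\pi f_t)(z+be)\,de=O(b^{r+s}).
$$
By Lemma 1 and (A7), such points contribute $O(nh^kb^s)=o(\sqrt{nh^k})$ to the mean. Hence
$$
\sum_iK_i\{\bar m(Z_i)-m(Z_i)\}=nh^kf(x_1)B_{t,n}+o_p(\sqrt{nh^k}).\tag{A.8}
$$

If $Z\in\mathcal E$, then $X$ is within $Cb$ of a face of $\mathcal X$. Indeed, $\beta^\top(X+b\beta e)=Z+be$, and $\beta^\top$ maps interior points to interior points. The integral of $\rho$ over each such strip is $O(bh^k)$. This is immediate for faces in the $v$-coordinates, and near the other faces $\rho\le Ch^k$. With (A.3), we obtain $B_{t,n}=O(b^2)$.

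*Step 3: the limit law.* Let $\zeta_i=K_i\{\Psi(W_i)-\tau(x_1)\}$. Add (A.7) and (A.8), and subtract arm 0 from arm 1:
$$
\{\widehat\tau(x_1)-\tau(x_1)-B_n\}\sum_iK_i
=\sum_i\zeta_i+B_n\Big\{nh^kf(x_1)-\sum_iK_i\Big\}+o_p(\sqrt{nh^k}).
$$
The functions $f$ and $\tau f$, extended by zero, are bounded and are $C^{s_1}$ near $x_1$. Each therefore differs from its Taylor polynomial of degree $s_1-1$ at $x_1$ by at most $C|u-x_1|^{s_1}$ on all of $\mathbb R^k$. Since $E(\Psi\mid X_1)=\tau(X_1)$,
$$EK_i=h^kf(x_1)+O(h^{k+s_1}),\qquad E\zeta_i=O(h^{k+s_1}).$$
By (A1), $nE\zeta_i=o(\sqrt{nh^k})$ and $\sum_iK_i=nh^kf(x_1)+O_p(\sqrt{nh^k})$. As $B_n\to0$, the term containing it on the right is negligible. Finally, (R1), (R2) and dominated convergence give
$$
h^{-k}E\zeta_i^2\to\|K\|_2^2\,\sigma^2(x_1)f(x_1),\qquad E|\zeta_i|^{2+\gamma}=O(h^k).
$$
Lyapunov's condition holds because $nh^k\to\infty$; if $\sigma^2(x_1)=0$, Chebyshev's inequality suffices. Dividing by $\sum_iK_i$ gives the representation and the normal limit. ∎

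**Proof of Proposition 1.** Direct integration shows that $L$ is a $C^1$ kernel of order $s=4$. We have $k=r=q=1$, so LZZ's side condition holds. The bandwidth conditions follow from
$$nh^9=n^{-1/8},\qquad nb^5=n^{1/6},\qquad b^8h^{-9}=n^{-5/24},\qquad nhb^8=n^{-11/24}.$$
For $0\le a\le1$, put
$$
F(a)=\int_{-a}^1L(u)\,du,\qquad H(a)=\int_{-a}^1uL(u)\,du=\tfrac{35}{512}(1-a^2)^3(1-9a^2).
$$
The function $F$ increases from $1/2$ on $[0,1/\sqrt3]$ and then decreases to $1$. Thus $g_t\ge b/4$, while $2b\le\mu_t\le4b$, so (R3)(b) holds. The other conditions are immediate.

Since $F(1/3)=0.954\ldots<1$, the difference $1/F(a)-1/F(1/3)$ has the sign of $H(a)$ on $[0,1)$. Also $\int_0^1H=\int_0^1u^2L(u)\,du=0$. Consequently
$$
\kappa:=\int_0^1\frac HF=\int_0^1H(a)\Big\{\frac1{F(a)}-\frac1{F(1/3)}\Big\}da>0.
$$
Uniformly in $a$, the difference $\bar m_t-m_t$ equals $b\,m_t'(0)H(a)/F(a)+O(b^2)$ at $z=ab$, and $-b\,m_t'(1)H(a)/F(a)+O(b^2)$ at $z=1-ab$. As $X_1$ and $X_2$ are independent,
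$$B_{t,n}=\kappa b^2\{m_t'(0)-m_t'(1)\}+O(b^3).$$
Hence $\sqrt{nh}\,B_n\sim-2\kappa n^{5/48}\to-\infty$, and Theorem 1 gives the claim. ∎
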